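\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tH}{\widetilde{H}}

\begin{document}

\title{Blaschke and Separation Theorems for Sets with\\ Connected Sections in $\R^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a finite family $\cL$ of nonzero subspaces of $\R^n$, we consider the compact sets whose sections parallel to members of $\cL$ are all connected. We prove that a Blaschke-type theorem holds for these sets if and only if, for every proper subspace $L\in\cL$, the members of $\cL$ containing $L$ as a hyperplane span $\R^n$. The known theorem for orthogonally convex sets in the plane is a special case. For $n\ge3$, the theorem fails for path-connected orthogonally convex sets, and we find the weakest hypothesis invariant under scaling of the coordinates that restores it. Separation of two sets fails even under that hypothesis. This answers both parts of a question of An and Le.
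\end{abstract}

\section{Introduction}

Many generalizations of convexity ask that certain sections of a set be connected. Lines parallel to the coordinate axes lead to orthogonally convex (ortho-convex) sets, and lines with directions in a given set $D$ lead to $D$-convex sets~\cite{MP}. Flats obtained by intersecting hyperplanes of given orientations lead to the $\cO$-connected sets of Fink and Wood~\cite{FW}. For each of these classes, one would like to know which theorems on convex sets remain valid.

An and Le~\cite{AL} proved a Blaschke-type theorem in the plane: every uniformly bounded sequence of nonempty compact, path-connected, ortho-convex sets has a subsequence with an ortho-convex limit. For connected sets, planar compactness is also found in the work of Vincze and Nagy~\cite[Lemma~3 and Corollary~1]{VN}. In higher dimensions, the best understood class consists of the sets in which any two points are joined by a path that is monotone in each coordinate~\cite{BH,Breen,Brown,BSS}.

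The separation of planar ortho-convex sets was studied by Dulliev~\cite{Dulliev}. An and Le showed that a staircase line strictly separates any two disjoint compact, path-connected, ortho-convex sets in the plane. They closed their paper by asking whether the Blaschke-type theorem and the separation property hold in $\R^n$ for $n>2$, and they suggested an extension to restricted orientations.

In this paper, we determine all finite families of directions of sections, of arbitrary dimensions, for which a Blaschke-type theorem holds in $\R^n$ (Theorem~\ref{thm:main}). The criterion is a condition of linear algebra, and it is sufficient for infinite families too. It holds for $\cO$-connected sets with any $\cO$, and it fails for connected ortho-convex sets when $n\ge3$ (Corollary~\ref{cor:main}). Among hypotheses invariant under scaling of the coordinates, the connectedness of all coordinate sections is necessary and sufficient for ortho-convex limits (Theorem~\ref{thm:optimal}). The same hypothesis characterizes separation from boxes (Theorem~\ref{thm:box}), but it does not suffice to separate two sets (Theorem~\ref{thm:nosep}). Some topological consequences are given in Theorem~\ref{thm:top}.

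For sets with monotone paths, compactness is easy, because such paths pass to the limit. Under our criterion these paths need not exist (Example~\ref{ex:new}), and the main step is a cohomological estimate that passes from the projections of an ortho-convex set to the set itself (Lemma~\ref{lem:lift}). Deducing convexity properties from the topology of sections goes back to Aumann~\cite{Aumann}. The use of Mayer--Vietoris sequences on nested neighborhoods is borrowed from the theory of cohomological local connectedness~\cite{Bredon}.

\section{Preliminary}

Let $e_1,\dots,e_n$ be the standard basis of $\R^n$. A \emph{coordinate subspace} is the span of some of these vectors. We write $\|\cdot\|$ for the Euclidean norm and $d(x,A)$ for the Euclidean distance from $x$ to $A$. For a subspace $L$, the orthogonal projection onto $L^\perp$ is denoted by $\pi_L$. For $Z\subset\R^k$ and $r>0$, put
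\[
Z^r=Z+[-r,r]^k .
\]
The empty set is regarded as connected. A \emph{continuum} is a nonempty compact connected set. Limits of compact sets are taken in the Hausdorff distance.

\begin{definition}
Let $\cL$ be a nonempty family of nonzero linear subspaces of $\R^n$. A set $S\subset\R^n$ is \emph{$\cL$-connected} if $S\cap(x+L)$ is connected for all $L\in\cL$ and $x\in\R^n$. The class of nonempty compact $\cL$-connected sets is denoted by $\cC(\cL)$.
\end{definition}

If $\cL$ consists of the coordinate axes, we obtain the \emph{ortho-convex} sets. Adding $\R^n$ to $\cL$ amounts to requiring that $S$ be connected. For a set $\cO$ of hyperplanes through the origin, let $\cL(\cO)$ consist of $\R^n$ and all nonzero intersections of members of $\cO$. We call the $\cL(\cO)$-connected sets \emph{$\cO$-connected}. (In~\cite{FW} the sections are taken to be path-connected; see the remark after Theorem~\ref{thm:top}.) When $\cO$ is the set of coordinate hyperplanes, we say \emph{ortho-connected}. In the plane, this means connected and ortho-convex.

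\begin{definition}
A subspace $M$ \emph{covers} a subspace $L$ if $L\subset M$ and $\dim M=\dim L+1$. The family $\cL$ satisfies the \emph{spanning condition} if, for every $L\in\cL$ with $L\ne\R^n$, the members of $\cL$ that cover $L$ span $\R^n$.
\end{definition}

We use the following facts about compact metric spaces, see~\cite{Nadler}.
\begin{itemize}
\item[(C1)] Every uniformly bounded sequence of nonempty compact subsets of $\R^n$ has a subsequence converging to a nonempty compact set. A limit of continua is a continuum.
\item[(C2)] Under a continuous surjection between compact metric spaces with connected fibers, the preimage of a continuum is a continuum.
\item[(C3)] Two points in different components of a compact metric space are separated by a set that is both open and closed.
\end{itemize}

For a locally compact metric space $X$, let $H_c^*(X)$ be its \v{C}ech (Alexander--Spanier) cohomology with compact supports and integer coefficients. For nonempty compact $X$, let $\tH^*(X)$ be the reduced cohomology. We need four standard properties, see~\cite[Chapter~II]{Bredon} and~\cite[Chapter~6]{Spanier}.
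\begin{itemize}
\item[(H1)] For $A$ closed in $X$, there is a natural exact sequence
\[
\cdots\to H_c^q(X\setminus A)\to H_c^q(X)\to H_c^q(A)\to H_c^{q+1}(X\setminus A)\to\cdots.
\]
In particular, if $X$ is compact and convex and $A\neq\emptyset$, then $H_c^0(X\setminus A)=0$ and $H_c^{q+1}(X\setminus A)\cong\tH^q(A)$ for $q\ge0$.
\item[(H2)] For closed subsets $A,B$ of $X$, there is a natural exact Mayer--Vietoris sequence
\[
\cdots\to H_c^q(A\cup B)\to H_c^q(A)\oplus H_c^q(B)\to H_c^q(A\cap B)\xrightarrow{\ \delta\ }H_c^{q+1}(A\cup B)\to\cdots.
\]
\item[(H3)] If $X$ is a locally compact subset of $\R^k$, then $H_c^q(X)=0$ for $q>k$. By (H1), the restriction $H^k_c(X)\to H^k_c(A)$ is then onto for every $A$ closed in $X$.
\item[(H4)] (Vietoris--Begle) A continuous surjection between compact metric spaces whose fibers are points or segments induces an isomorphism in cohomology.
\end{itemize}

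The next notion is the cohomological form of linear local contractibility.

\begin{definition}\label{def:acyclic}
Let $\lambda\ge1$. A nonempty compact set $T$ in a finite-dimensional normed space is \emph{$\lambda$-acyclic} if the restriction
\[
\tH^*\bigl(T\cap\bar B(x,\lambda r)\bigr)\to\tH^*\bigl(T\cap\bar B(x,r)\bigr)
\]
is zero for all $x\in T$ and $r>0$. Here $\bar B(x,r)$ is the closed ball.
\end{definition}

In degree zero, this says that every locally constant function on $T\cap\bar B(x,\lambda r)$ is constant on $T\cap\bar B(x,r)$. By (C3), the latter set lies in one component of the former. Comparing balls shows that a linear isomorphism $\Phi$ of normed spaces takes $\lambda$-acyclic sets to $\|\Phi\|\|\Phi^{-1}\|\lambda$-acyclic sets.

\section{Blaschke-Type Theorem for $\cL$-Connected Sets in $\R^n$}

In the first two lemmas, $\R^k$ and $\R^{k-1}$ carry the maximum norm, $k\ge1$, and $T$ satisfies the following assumption.
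\begin{itemize}
\item[($*$)] $T\subset\R^k$ is nonempty, compact and ortho-convex, and each of the $k$ sets in $\R^{k-1}$ obtained from $T$ by deleting one coordinate is $\lambda$-acyclic.
\end{itemize}
For a closed set $Z\subset\R^k$ and $r>0$, define
\[
G_r^q(Z)=H_c^q\bigl((Z\cap T^r)\setminus T\bigr).
\]
We omit $q$ when a statement concerns all degrees. If $Z\subset Z'$ and $r\le r'$, then $(Z\cap T^r)\setminus T$ is closed in $(Z'\cap T^{r'})\setminus T$, so there is a restriction map $G_{r'}(Z')\to G_r(Z)$. By (H2), each $G_r$ has Mayer--Vietoris sequences, and they commute with these restrictions. An \emph{$e_i$-cylinder} is a closed union of lines parallel to $e_i$.

\begin{lemma}\label{lem:cylinder}
Under $(*)$, there is $\mu\ge1$, depending only on $k$ and $\lambda$, such that the restriction $G_{\mu r}(Z^{\mu r})\to G_r(Z)$ is zero for every $i$, every $e_i$-cylinder $Z$ and every $r>0$.
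\end{lemma}

\begin{proof}
By symmetry, let $i=1$. We prove the following statement by induction on $d=1,\dots,k$. The lemma is the case $d=k$.
\begin{itemize}
\item[$(P_d)$] There is $\mu_d\ge1$, depending only on $d$ and $\lambda$, such that $G_{\mu_dr}(Z^{\mu_dr})\to G_r(Z)$ is zero whenever $r>0$ and $Z$ is an $e_1$-cylinder on which each of $x_{d+1},\dots,x_k$ varies by at most $2r$.
\end{itemize}

\textbf{Claim 1.} $(P_1)$ holds with $\mu_1=4\lambda(\lambda+1)$.

If $Z\cap T^r=\emptyset$, the target group is zero. Otherwise, take $a\in T\cap Z^r$. Let $\varphi$ delete the first coordinate, and put $c=\varphi(a)$. Then $\varphi(Z)\subset\bar B(c,3r)$. For $s>0$, let
\[
T(s)=T\cap\varphi^{-1}\bigl(\bar B(c,s)\bigr).
\]
The fibers of $\varphi|_T$ are points or segments, and $\varphi(T)$ is $\lambda$-acyclic. By (H4),
\begin{equation}\label{eq:tube}
\tH^*(T(\lambda s))\to\tH^*(T(s))\quad\text{is zero.}
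\end{equation}
Let $I(s)$ be the smallest interval containing the first coordinates of the points of $T(s)$, and consider the box
\[
Q(s)=\bigl(I(s)+[-s,s]\bigr)\times\bar B(c,s).
\]
These boxes increase with $s$, and $T\cap Q(s)=T(s)$. So (H1) and (\ref{eq:tube}) show that
\begin{equation}\label{eq:boxzero}
H_c^*(Q(\lambda s)\setminus T)\to H_c^*(Q(s)\setminus T)\quad\text{is zero.}
\end{equation}

By (\ref{eq:tube}) in degree zero, $T(s)$ lies in a connected subset of $T(\lambda s)$. Hence every number in $I(s)$ is the first coordinate of a point of $T(\lambda s)$, and therefore $Q(s)\subset T^{(\lambda+1)s}$. Since $Z$ contains a line parallel to $e_1$ within distance $r$ of $a$, we also have $Q(s)\subset Z^{s+r}$. Finally, every point of $Z\cap T^r$ is within distance $r$ of a point of $T(4r)$. Together, these give
\[
Z\cap T^r\subset Q(4r)\subset Q(4\lambda r)\subset Z^{\mu_1r}\cap T^{\mu_1r}.
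\]
Thus the restriction in $(P_1)$ factors through (\ref{eq:boxzero}) with $s=4r$.

\textbf{Claim 2.} For $d<k$, $(P_d)$ implies $(P_{d+1})$ with $\mu_{d+1}=\mu_d+3\mu_d^2$.

Let $Z$ and $r$ be as in $(P_{d+1})$. Put $s=\mu_dr$ and $R=\mu_{d+1}r=s+3\mu_ds$, and take $\alpha\in G_R(Z^R)$. For $m\in\mathbb Z$, consider the $e_1$-cylinders
\[
V_m=Z\cap\{|x_{d+1}-4ms|\le2s\},\qquad
W_m=Z^s\cap\{|x_{d+1}-4ms|\le3s\}.
\]
The sets $V_m$ cover $Z$, the sets $W_m$ cover $Z^s$, and $V_m\subset W_m$. Moreover, $W_m\cap W_{m'}=\emptyset$ for $|m-m'|\ge2$, and only finitely many $W_m$ meet $T^s$.

On $W_m$, each of $x_{d+1},\dots,x_k$ varies by at most $6s$, and $(W_m)^{3\mu_ds}\subset Z^R$. By $(P_d)$ with $3s$ in place of $r$, the class $\alpha$ vanishes in $G_{3s}(W_m)$, and hence in $G_s(W_m)$. Apply (H2) to the union of the even-numbered $W_m$ and the union of the odd-numbered ones. It follows that the restriction of $\alpha$ to $G_s(Z^s)$ is $\delta\beta$ for some
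\[
\beta\in\bigoplus_m G_s(W_m\cap W_{m+1}).
\]
The coordinate $x_{d+1}$ equals $(4m+2)s$ on $V_m\cap V_{m+1}$, and
\[
(V_m\cap V_{m+1})^s\subset W_m\cap W_{m+1}.
\]
By $(P_d)$ again, $\beta$ vanishes in $\bigoplus_mG_r(V_m\cap V_{m+1})$. The naturality of $\delta$, applied to the even and odd unions of the $V_m$, shows that $\alpha$ vanishes in $G_r(Z)$.
\end{proof}

\begin{lemma}\label{lem:lift}
Under $(*)$, the set $T$ is $\lambda'$-acyclic, where $\lambda'$ depends only on $k$ and $\lambda$.
\end{lemma}

\begin{proof}
Fix $p\in T$. Let $P_i(r)=\{x:|x_i-p_i|\le r\}$, and for $1\le m\le k$ put
\[
Z_m(r)=\bigcup_{i\le m}P_i(r)\ \cap\ \bigcap_{i>m}P_i(r),
\]
where an intersection over no indices is $\R^k$. With $\mu$ as in Lemma~\ref{lem:cylinder}, let $\nu_m=\mu(1+\mu)^{k-m}$. We show by descending induction on $m$ that
\begin{equation}\label{eq:descent}
G^q_{\nu_mr}\bigl(Z_m(\nu_mr)\bigr)\to G^q_r\bigl(Z_m(r)\bigr)
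\quad\text{is zero for all $q\ge m$ and $r>0$.}
\end{equation}

Let $m=k$. For $q>k$ the groups vanish by (H3). For $q=k$, (H3) shows that every class in the first group extends to $G^k_{\mu r}(\R^k)$. Since $\R^k$ is a cylinder, the extension vanishes in $G^k_r(\R^k)$ by Lemma~\ref{lem:cylinder}. This proves (\ref{eq:descent}) for $m=k$.

Now let $m<k$ and assume (\ref{eq:descent}) for $m+1$. Put
\[
X(r)=\bigcup_{i\le m}P_i(r)\ \cap\bigcap_{i>m+1}P_i(r),
\qquad Y(r)=\bigcap_{i>m}P_i(r).
\]
Then $X(r)$ is an $e_{m+1}$-cylinder, $Y(r)$ is an $e_1$-cylinder, and
\[
X(r)\cap Y(r)=Z_m(r),\qquad X(r)\cup Y(r)=Z_{m+1}(r).
\]
Let $s=(1+\mu)r$ and $R=\nu_{m+1}s=\nu_mr$. Take $\alpha\in G_R^q(Z_m(R))$ with $q\ge m$. By the induction hypothesis, $\delta\alpha\in G_R^{q+1}(Z_{m+1}(R))$ vanishes in $G_s^{q+1}(Z_{m+1}(s))$. By exactness, the restriction of $\alpha$ to $G^q_s(Z_m(s))$ is the difference of the restrictions of two classes
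\[
\xi\in G^q_s(X(s)),\qquad \eta\in G^q_s(Y(s)).
\]
We have $X(r)^{\mu r}\subset X(s)$ and $Y(r)^{\mu r}\subset Y(s)$. By Lemma~\ref{lem:cylinder}, $\xi$ vanishes in $G^q_r(X(r))$ and $\eta$ vanishes in $G^q_r(Y(r))$. Hence $\alpha$ vanishes in $G^q_r(Z_m(r))$, and (\ref{eq:descent}) follows.

Finally, $Z_1(r)=\bar B(p,r)$, and this cube lies in $T^r$ because $p\in T$. By (H1),
\[
G_r^{q+1}(Z_1(r))\cong\tH^q\bigl(T\cap\bar B(p,r)\bigr)\qquad(q\ge0),
\]
naturally in $r$. Thus (\ref{eq:descent}) for $m=1$ says that $T$ is $\nu_1$-acyclic.
\end{proof}

From now on we return to the Euclidean norm.

\begin{lemma}\label{lem:proj}
Let $\cL$ satisfy the spanning condition. Suppose that $L\in\cL$, or that $L=\{0\}$ and the lines in $\cL$ span $\R^n$. Then there is $\lambda_L$ such that $\pi_L(S)$ is $\lambda_L$-acyclic for every $S\in\cC(\cL)$.
\end{lemma}

\begin{proof}
We use induction on $k=n-\dim L$. For $k=0$, the set $\pi_L(S)$ is a point. Let $k\ge1$. By assumption, there are $M_1,\dots,M_k\in\cL$ covering $L$ such that the lines $M_i\cap L^\perp$ span $L^\perp$. Identify $L^\perp$ with $\R^k$ by a linear isomorphism taking these lines to the coordinate axes, and put $T=\pi_L(S)$.

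The intersection of $T$ with a line parallel to the $i$-th axis has the form $\pi_L(S\cap(x+M_i))$, so it is connected. Hence $T$ is ortho-convex. The set obtained from $T$ by deleting the $i$-th coordinate is the image of $S$ under a linear surjection with kernel $M_i$. It is therefore the image of $\pi_{M_i}(S)$ under a linear isomorphism independent of $S$. By the induction hypothesis, $(*)$ holds with a constant independent of $S$. Lemma~\ref{lem:lift} and the remark after Definition~\ref{def:acyclic} give the conclusion.
\end{proof}

The next lemma provides the converse.

\begin{lemma}\label{lem:cap}
Let $\cL$ be finite, and let $L\in\cL$ have codimension $k\ge1$. Suppose that the members of $\cL$ covering $L$ do not span $\R^n$. Then there are congruent sets $S_j\in\cC(\cL)$ converging to a set $S$ which meets some translate of $L$ in exactly two points. If $k\ge2$, these sets can be taken to be spherical caps of dimension $k-1$.
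\end{lemma}

\begin{proof}
Choose a hyperplane $H$ containing $L$ and all members of $\cL$ that cover $L$. Let $w$ be a unit normal of $H$, and put $F=H\cap L^\perp$, so that $\dim F=k-1$. Since $L$ is not a finite union of proper subspaces, there is a unit vector $u\in L$ such that
\begin{equation}\label{eq:generic}
M\in\cL,\ u\in M\quad\Longrightarrow\quad L\subset M.
\end{equation}
Put $E=F+\R u$. Take $\theta_j\in(0,\pi/2)$ with $\theta_j\to0$. Let $\rho_j$ be the rotation through $\theta_j$ in the plane spanned by $u$ and $w$, and put $E_j=\rho_j(E)$. The rotation $\rho_j$ fixes $F$ pointwise, and
\begin{equation}\label{eq:E}
E_j\cap H=F,\qquad E_j\oplus L=\R^n,\qquad E\cap L=\R u.
\end{equation}
Passing to a subsequence, we may assume that the family
\[
\mathcal M=\{M\in\cL:\dim(E_j\cap M)=1\}
\]
does not depend on $j$. We may also assume that, for each $M\in\mathcal M$, there are unit vectors $v_{M,j}\in E_j\cap M$ converging to a vector $v_M\in E\cap M$.

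We claim that $v_M\ne\pm u$. Otherwise $L\subset M$ by (\ref{eq:generic}). Then (\ref{eq:E}) gives $\dim M-\dim L=\dim(E_j\cap M)=1$, so $M\subset H$. Hence $v_{M,j}\in F$ for all $j$, and $v_M$ is orthogonal to $u$, a contradiction.

If $k=1$, then $E=\R u$, so $\mathcal M$ is empty and $E_j\cap M=\{0\}$ for all $M\in\cL$. In this case take $S=\{u,-u\}$ and $S_j=\rho_j(S)$.

Let $k\ge2$. By the claim, each $v_M$ has a nonzero component in $F$. So there are a unit vector $z\in F$ and $\varepsilon\in(0,1)$ with $|\langle z,v_M\rangle|>\varepsilon$ for all $M\in\mathcal M$. Discarding finitely many terms, we have $|\langle z,v_{M,j}\rangle|>\varepsilon$ for all $j$ as well. Define
\[
S=\{x\in E:\|x\|=1,\ \|x-z\|\le\varepsilon\},\qquad S_j=\rho_j(S).
\]
Then $S_j\to S$, and $S_j$ is a cap with center $z$ on the unit sphere of $E_j$.

For $M\in\cL$ and $x\in S_j$, we have $S_j\cap(x+M)=S_j\cap(x+(E_j\cap M))$. If $E_j\cap M=\{0\}$, this section is a point. If $\dim(E_j\cap M)\ge2$, it is a point or the intersection of a sphere of positive dimension with a closed halfspace, so it is connected. It remains to consider $M\in\mathcal M$. If the section contained a point $y\ne x$, then $v_{M,j}$ would be parallel to $x-y$, and hence orthogonal to $x+y$. This would give
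\[
|\langle z,v_{M,j}\rangle|=\Bigl|\Bigl\langle z-\frac{x+y}2,\,v_{M,j}\Bigr\rangle\Bigr|\le\varepsilon,
\]
which is false. Therefore $S_j\in\cC(\cL)$.

On the other hand, $E\cap L=\R u$. For small $t>0$, the flat $\sqrt{1-t^2}\,z+L$ thus meets $S$ exactly in the two points $\sqrt{1-t^2}\,z\pm tu$.
\end{proof}

We can now prove our main result.

\begin{theorem}[Blaschke-type theorem]\label{thm:main}
For a finite nonempty family $\cL$ of nonzero subspaces of $\R^n$, the following are equivalent.
\begin{itemize}
\item[(a)] $\cL$ satisfies the spanning condition.
\item[(b)] For each $L\in\cL$ there is a constant $\lambda_L$ with the following property. Any two points $a,b$ of any $S\in\cC(\cL)$ lie in a continuum $K\subset S$ such that
\[
d(x,a+L)\le\lambda_L\,d(b,a+L)\quad\text{for all }x\in K.
\]
\item[(c)] Every uniformly bounded sequence in $\cC(\cL)$ has a subsequence converging to a member of $\cC(\cL)$.
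\end{itemize}
The implications {\rm(a)}$\Rightarrow${\rm(b)}$\Rightarrow${\rm(c)} also hold for infinite $\cL$.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Put $r=d(b,a+L)=\|\pi_L(a)-\pi_L(b)\|$. If $r=0$, take $K=S\cap(a+L)$. Otherwise, Lemma~\ref{lem:proj} shows that $\pi_L(a)$ and $\pi_L(b)$ lie in one component $C$ of $\pi_L(S)\cap\bar B(\pi_L(a),\lambda_Lr)$. The fibers of $\pi_L|_S$ are connected. By (C2), $K=S\cap\pi_L^{-1}(C)$ is a continuum, and it satisfies the required inequality.

(b)$\Rightarrow$(c). By (C1), it suffices to show that a limit $S$ of sets $S_j\in\cC(\cL)$ is $\cL$-connected. Let $L\in\cL$, and let $a,b\in S$ with $b\in a+L$. Choose $a_j,b_j\in S_j$ with $a_j\to a$ and $b_j\to b$. Let $K_j\subset S_j$ be the continuum given by (b) for $a_j,b_j$. A subsequence of $(K_j)$ converges to a continuum $K\subset S$ containing $a$ and $b$. Since $d(b_j,a_j+L)\to0$, we get $K\subset a+L$. Hence $S\cap(a+L)$ is connected.

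(c)$\Rightarrow$(a). This follows from Lemma~\ref{lem:cap}, the only place where finiteness is used.
\end{proof}

The family of all nonzero subspaces satisfies the spanning condition, and for it (c) is Blaschke's theorem for convex sets. The family of all lines defines the same class but violates the condition when $n\ge2$. So finiteness cannot be dropped from (c)$\Rightarrow$(a).

\begin{corollary}\label{cor:main}
\begin{itemize}
\item[(a)] For any set $\cO$ of hyperplanes through the origin of $\R^n$, every uniformly bounded sequence of nonempty compact $\cO$-connected sets has a subsequence converging to a compact $\cO$-connected set.
\item[(b)] For $n\ge3$, there is a sequence of congruent ortho-convex spherical caps of dimension $n-2$ in $\R^n$ whose limit is not ortho-convex.
\end{itemize}
\end{corollary}

\begin{proof}
(a) A member $L$ of $\cL(\cO)$ of codimension $k\ge1$ is the intersection of $k$ hyperplanes of $\cO$ with independent normals. Omitting one hyperplane at a time gives $k$ members of $\cL(\cO)$ which cover $L$ and span $\R^n$. So Theorem~\ref{thm:main} applies.

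(b) Let $\cL$ consist of the coordinate axes. No member of $\cL$ covers an axis, so Lemma~\ref{lem:cap} applies with $k=n-1\ge2$.
\end{proof}

For the two coordinate axes in the plane, part (a) contains the Blaschke-type theorem of~\cite{AL}. Part (b) shows that its statement is false in $\R^n$ for $n\ge3$, even for contractible sets. We next identify the hypothesis that has to replace path-connectedness.

\begin{theorem}\label{thm:optimal}
Let $\mathcal F$ be a class of nonempty compact subsets of $\R^n$ that is invariant under all maps $x\mapsto(t_1x_1,\dots,t_nx_n)$ with $t_1,\dots,t_n>0$. Then all limits of sequences in $\mathcal F$ are ortho-convex if and only if every member of $\mathcal F$ is ortho-connected.
\end{theorem}

\begin{proof}
($\Leftarrow$) This follows from Corollary~\ref{cor:main}(a).

($\Rightarrow$) Let $S\in\mathcal F$, and let $L$ be a coordinate subspace, possibly $\{0\}$. Letting $t_i\to0$ for $e_i\in L$ and keeping the other $t_i$ equal to $1$, we see that $\pi_L(S)$ is a limit of members of $\mathcal F$. So it is ortho-convex. Thus, for $e_i\notin L$, the projection $\pi_L(S)\to\pi_{L+\R e_i}(S)$ has connected fibers. For every nonzero coordinate subspace $M$, the map $S\to\pi_M(S)$ is a composition of such projections. Its fibers are connected by (C2), so $S$ is ortho-connected.
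\end{proof}

Without invariance under scaling, Theorem~\ref{thm:main} yields further classes of ortho-convex sets with the selection property.

\begin{example}\label{ex:new}
Let $n\ge3$. Let $\cL$ consist of $\R^n$, the hyperplanes $x_i+2x_j=0$ for $i\ne j$, and the coordinate subspaces of dimensions $1,\dots,n-2$. The subspace $x_i=x_j=0$ lies in two of these hyperplanes, and a smaller coordinate subspace $L$ is covered by all $L+\R e_i$ with $e_i\notin L$. So the spanning condition holds. Consider
\[
S=[(-3,\dots,-3,-1),\,0]\cup[0,\,(3,\dots,3,-1)].
\]
Each function $x_i+2x_j$ increases strictly along this arc, and every proper member of $\cL$ lies in the kernel of one of these functions. Hence $S\in\cC(\cL)$. However, the hyperplane $x_n=-1$ meets $S$ in two points, so $S$ is not ortho-connected.
\end{example}

\section{Separation of Closed Ortho-Connected Sets in $\R^n$}

A \emph{box} is a product of $n$ nonempty compact intervals, possibly degenerate. An \emph{orthant} is a product of $n$ closed half-lines. A path is \emph{monotone} if each coordinate is nondecreasing or nonincreasing along it.

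\begin{lemma}\label{lem:cut}
If $S$ is closed and ortho-connected, then so is its intersection with any product of closed intervals, bounded or not.
\end{lemma}

\begin{proof}
By iteration and symmetry, it suffices to intersect with a halfspace $x_i\ge c$. Let $X$ be the intersection of $S$ with a translate of a coordinate subspace. Let $X^+$, $X^0$ and $X^-$ be its parts where $x_i\ge c$, $x_i=c$ and $x_i\le c$. Both $X$ and $X^0$ are connected. Suppose that $X^+$ is the union of two disjoint nonempty closed sets $C$ and $D$. We may assume that $X^0\subset C$. Then $D$ and $C\cup X^-$ are disjoint nonempty closed sets with union $X$, a contradiction.
\end{proof}

In the next theorem, versions of (a)$\Leftrightarrow$(c) are known from Fink and Wood~\cite{FW} and, for orthogonal polytopes, from Breen~\cite{Breen}. The separation of a single point is closely related to the description of suns in $\ell^\infty(n)$ by Berens and Hetzelt~\cite{BH}.

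\begin{theorem}\label{thm:box}
For a closed set $S\subset\R^n$, the following are equivalent.
\begin{itemize}
\item[(a)] $S$ is ortho-connected.
\item[(b)] Every box disjoint from $S$ lies in the interior of an orthant disjoint from $S$.
\item[(c)] Any two points of $S$ are joined by a monotone path in $S$.
\end{itemize}
In particular, a closed ortho-connected set is an intersection of complements of open orthants.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). The given box lies in the interior of a box $I_1\times\dots\times I_n$ that still misses $S$. Write $I_i=[a_i,b_i]$, $I_i^+=[a_i,\infty)$ and $I_i^-=(-\infty,b_i]$. Suppose that $S$ meets all $2^n$ orthants $\prod_iI_i^{\sigma_i}$. We show by induction on $m$ that $S$ meets
\[
I_1\times\dots\times I_m\times I_{m+1}^{\sigma_{m+1}}\times\dots\times I_n^{\sigma_n}
\]
for all choices of signs. The case $m=0$ is our assumption. For $m\ge1$, replace the factor $I_m$ by $\R$. The intersection of $S$ with the resulting product is connected by Lemma~\ref{lem:cut}, so its $m$-th coordinates form an interval. This interval meets $I_m^+$ and $I_m^-$ by the induction hypothesis, and hence it meets $I_m$. For $m=n$ we obtain a contradiction.

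(b)$\Rightarrow$(c). Let $a,b\in S$ with $a_i\ne b_i$. Let $Q$ be the section of the smallest box containing $a$ and $b$ by the hyperplane $x_i=(a_i+b_i)/2$. Every orthant containing $Q$ contains $a$ or $b$. So there is $c\in Q\cap S$, and it satisfies $c\ne a,b$ and $\|a-c\|_1+\|c-b\|_1=\|a-b\|_1$. Menger's theorem~\cite{Menger} states that, in a complete metric space with such a point between any two distinct points, any two points are joined by an isometric image of an interval. Apply it to $S$ with the $\ell^1$-metric. Along the resulting path, the triangle inequality is an equality in each coordinate, so the path is monotone.

(c)$\Rightarrow$(a). A monotone path stays in every translate of a coordinate subspace that contains its endpoints.

The last statement follows by applying (b) to each point outside $S$.
\end{proof}

We turn to the separation of two sets. A staircase-halfplane in the sense of~\cite{AL} is ortho-convex and has an ortho-convex complement. The same holds for an \emph{ortho-halfspace}~\cite{FW}, that is, a closed set meeting each axis-parallel line in the empty set, a ray or the whole line. The following theorem excludes every separator with these two properties. It uses a staircase winding around a diagonal. One turn of such a staircase appears, for another purpose, in~\cite[Example~2.4]{BSS}.

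\begin{theorem}\label{thm:nosep}
For $n\ge3$, there are disjoint compact ortho-connected sets $A,B\subset\R^n$ for which no partition of $\R^n$ into ortho-convex sets $P$ and $N$ satisfies $A\subset P$ and $B\subset N$. One can take a line segment for $A$ and a monotone path with nine axis-parallel edges for $B$.
\end{theorem}

\begin{proof}
A partition of $\R^n$ restricts to one of $\R^3\times\{0\}$, so we may assume that $n=3$. Let $A=[(0,0,0),(9,9,9)]$, and let $B$ be the polygonal path with successive vertices
\begin{gather*}
(-1,0,1),\ (2,0,1),\ (2,3,1),\ (2,3,4),\ (5,3,4),\\
(5,6,4),\ (5,6,7),\ (8,6,7),\ (8,9,7),\ (8,9,10).
\end{gather*}
Both sets are monotone paths, so they are ortho-connected. On each edge of $B$ the two constant coordinates are different, so $A\cap B=\emptyset$.

Suppose that $P$ and $N$ exist. If two points of an axis-parallel line belong to different parts, then the ray starting at either point and leading away from the other lies in the part of its starting point. Apply this to each of the points
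\[
(1,0,1),\ (2,3,2),\ (4,3,4),\ (5,6,6),\ (8,7,7),\ (8,9,9)
\]
of $B$ and to the point of $A$ that differs from it in one coordinate. For $y\ge4$ and $x\le5$, we obtain
\begin{align*}
(1,y,1)&\in P, & (2,y,2)&\in N, & (4,y,4)&\in P,\\
(x,6,6)&\in N, & (x,7,7)&\in P, & (x,9,9)&\in N.
\end{align*}
Let $j\in\{1,4\}$. Since $(j,6,j)\in P$ and $(j,6,6)\in N$, we have $(j,6,7)\in N$. Together with $(j,7,7)\in P$, this gives $(j,9,7)\in P$. The point $(2,9,7)$ lies between $(1,9,7)$ and $(4,9,7)$, so it belongs to $P$. It also lies between $(2,9,2)$ and $(2,9,9)$, so it belongs to $N$. This is a contradiction.
\end{proof}

Allowing the sets to touch the boundary of the separator does not help.

\begin{example}
Let $A,B\subset\R^3\times\{0\}\subset\R^n$ be as above, and take $r>0$ so small that $A^r\cap B^r=\emptyset$. Property (b) of Theorem~\ref{thm:box} passes from $S$ to $S^r$: given a box $Q$, apply it to $Q^r$ and move the orthant inward by $r$ in each coordinate. Hence $A^r$ and $B^r$ are ortho-connected. Suppose that an ortho-halfspace $H$ contains one of them and that the other misses $\operatorname{int}H$. Let $\Gamma=\{0,\dots,9\}^3\times\{0\}$. The boundary of the closed set $H$ is nowhere dense, so it misses $\Gamma+v$ for some $v\in[-r,r]^n$. Then $H-v$ and its complement are ortho-convex, one of them contains $A\cap\Gamma$, and the other contains $B\cap\Gamma$. This is impossible, since the proof of Theorem~\ref{thm:nosep} uses only these points of $A$ and $B$.
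\end{example}

\section{Some Topological Properties of $\cL$-Connected Sets}

Closed sets with monotone paths are contractible, see Brown~\cite{Brown} and Buhovsky, Solan and Solan~\cite{BSS}. The following statement also applies to classes such as that of Example~\ref{ex:new}.

\begin{theorem}\label{thm:top}
Suppose that $\cL$ satisfies the spanning condition and that the lines in $\cL$ span $\R^n$. Then every $S\in\cC(\cL)$ is locally connected and path-connected, and $\tH^*(S)=0$. Moreover, there is $\lambda$, depending only on $\cL$, such that any $a,b\in S$ lie in a continuum contained in $S\cap\bar B(a,\lambda\|a-b\|)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:proj} with $L=\{0\}$, the set $S$ is $\lambda$-acyclic. Taking $r$ larger than the diameter of $S$ in Definition~\ref{def:acyclic} gives $\tH^*(S)=0$, so $S$ is a continuum. The degree zero part of the definition gives the last assertion. It follows that the components of every relatively open subset of $S$ are relatively open, so $S$ is locally connected. A locally connected continuum is path-connected~\cite{Nadler}.
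\end{proof}

Thus, if $\cL$ satisfies the spanning condition and contains the coordinate axes, the limit in Theorem~\ref{thm:main}(c) is ortho-convex and path-connected. Also, suppose that the hyperplanes of $\cO$ meet only in the origin. Then the lines in $\cL(\cO)$ span $\R^n$, and a section of an $\cO$-connected set parallel to a member of $\cL(\cO)$ is again $\cO$-connected. So, for compact sets, connected and path-connected sections define the same class.

In contrast, ortho-convexity and path-connectedness alone impose no restriction on a limit beyond connectedness when $n\ge4$.

\begin{example}\label{ex:dense}
Let $K\subset\R^n$ be a continuum, $n\ge4$, and let $\varepsilon>0$. There is a finite sequence of points of $K$ which is $\varepsilon$-dense in $K$ and whose consecutive terms are less than $\varepsilon$ apart. Move each point by less than $\varepsilon$ so that, after deleting any one coordinate, any four or fewer of the points are affinely independent. This is possible because $n-1\ge3$. Each of the $n$ projections is then injective on the polygonal path through these points. Hence the path is an ortho-convex arc, and its Hausdorff distance from $K$ is at most $2\varepsilon$.
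\end{example}

\section{Concluding Remarks}

For finitely many directions of sections, the spanning condition decides whether a Blaschke-type theorem holds. For ortho-convex sets in $\R^n$ with $n\ge3$, both planar theorems in the question of~\cite{AL} fail as stated. Ortho-connectedness restores the selection theorem and the separation from points and boxes, but not the separation of two sets.

Two questions are left open. We do not know a necessary and sufficient condition for infinite families $\cL$. We also do not know which continua in $\R^3$ are limits of path-connected ortho-convex sets. In the plane these limits are the ortho-convex continua, and for $n\ge4$ they are all continua by Example~\ref{ex:dense}.

\begin{thebibliography}{99}
\bibitem{AL} An, P.T., Le, N.T.: Blaschke and separation theorems for orthogonally convex sets. arXiv:2207.11973 (2022)

\bibitem{Aumann} Aumann, G.: On a topological characterization of compact convex point sets. Ann. of Math. \textbf{37}, 443--447 (1936)

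\bibitem{BH} Berens, H., Hetzelt, L.: Die metrische Struktur der Sonnen in $\ell^\infty(n)$. Aequationes Math. \textbf{27}, 274--287 (1984)

\bibitem{Bredon} Bredon, G.E.: Sheaf Theory, 2nd edn. Springer, New York (1997)

\bibitem{Breen} Breen, M.: Characterizing certain staircase convex sets in $\R^d$. Beitr\"age Algebra Geom. \textbf{51}, 251--261 (2010)

\bibitem{Brown} Brown, A.L.: On the connectedness properties of suns in finite dimensional spaces. Proc. Centre Math. Anal. Austral. Nat. Univ. \textbf{20}, 1--15 (1988)

\bibitem{BSS} Buhovsky, L., Solan, E., Solan, O.N.: Monovex sets. Studia Math. \textbf{242}, 165--178 (2018); arXiv:1609.08844

\bibitem{Dulliev} Dulliev, A.M.: Properties of connected ortho-convex sets in the plane. Math. Notes \textbf{101}, 443--459 (2017)

\bibitem{FW} Fink, E., Wood, D.: Restricted-Orientation Convexity. Springer, Berlin (2004)

\bibitem{MP} Matou\v{s}ek, J., Plech\'a\v{c}, P.: On functional separately convex hulls. Discrete Comput. Geom. \textbf{19}, 105--130 (1998)

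\bibitem{Menger} Menger, K.: Untersuchungen \"uber allgemeine Metrik. Math. Ann. \textbf{100}, 75--163 (1928)

\bibitem{Nadler} Nadler, S.B., Jr.: Continuum Theory: An Introduction. Marcel Dekker, New York (1992)

\bibitem{Spanier} Spanier, E.H.: Algebraic Topology. McGraw-Hill, New York (1966)

\bibitem{VN} Vincze, Cs., Nagy, \'A.: Generalized conic functions of hv-convex planar sets: continuity properties and relations to X-rays. arXiv:1303.4412 (2013)
\end{thebibliography}

\end{document}
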